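\documentclass[12pt]{amsart}

\usepackage{fullpage}
\usepackage{amsmath,amssymb}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\PS}{\mathcal{P}}
\newcommand{\HC}{\mathcal{H}}
\newcommand{\CS}{\mathcal{C}_n}
\newcommand{\one}{\mathbf{1}}
\newcommand{\pf}{\noindent\textbf{Proof}: }

\title{Detecting smoothness defects of a density function that may vanish}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We consider a density on the real line which is H\"older smooth, of any given order, apart from a bounded number of jumps of the function or its derivatives. The density may vanish anywhere. We construct one confidence set which, at every such density, attains Le Cam's two-point bound for every question about the jumps, up to a logarithmic factor in the sample size and a constant factor in the H\"older constant. For a density with one defect we find an explicit formula, exact up to constants, for its Hellinger distance from any H\"older ball of larger radius. This gives the number of observations needed to detect the defect, up to a logarithm which cannot be removed uniformly. In the minimax sense, defects at zeros of the density are polynomially easier to detect than others, and mixing the sample with artificial observations destroys this gain.
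\end{abstract}

\maketitle

\section{Introduction}

A test for the number of derivatives of a piecewise-smooth density was proposed by \'Cmiel, Dziedziul and Wolnik \cite{CDW}. It estimates the energy of one wavelet level and uses a normal approximation. The variance bound behind this approximation can fail when the smoothness defects lie at zeros of the density, as they do for $\frac34(1-x^2)_+$ (see \cite[Example 5.1]{CDW}). For this reason the sample is first enriched with artificial observations, which lifts the density away from zero.

This leaves three questions. How many observations are needed to see a given defect of a given density? How well can one estimate the locations and sizes of defects, a problem left in \cite{CDW} for future work? Are the zeros a real obstacle? In this paper we answer these questions up to a logarithmic factor, with no lower bound on the density and no condition on its zeros.

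Let $\PS(\beta,L,K)$ be the class of densities which have H\"older smoothness $\beta>0$ with constant $L$, apart from at most $K$ defect points (Definition \ref{class}). The defects need not be separated from each other. Let $H$ be the Hellinger distance. Two densities with $nH^2(f,g)$ small cannot be distinguished from $n$ observations, even by a test designed for this pair. We take this two-point bound as a benchmark at each density separately.

Our first result is Theorem \ref{main}. We define a confidence set $\CS$ of level $1-\alpha$, which does not depend on $\beta,L,K$. Suppose that the true density $f$ belongs to $\PS(\beta,L,K)$. With probability at least $1-\alpha$, for every $g\in\CS\cap\PS(\beta,L,K)$ there is a density $\tilde g\in\PS(\beta,AL,K)$ which has \emph{exactly the same defects as $g$} and satisfies
\[
H^2(f,\tilde g)\leq C\,\frac{\log(n/\alpha)}{n}.
\]
Here $A$ and $C$ depend only on $\beta$ and $K$. Thus a configuration of defects which is not excluded by $\CS$ could not be reliably excluded from $cn/\log n$ observations by any method valid on $\PS(\beta,AL,K)$, even one tuned to $f$. This applies simultaneously to the number, orders, locations and sizes of the defects (Corollary \ref{general}).

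Our second result makes the benchmark explicit for detection. Let $f\in\PS(\beta,L,1)$ have a defect at $a$, where its $m$-th derivative jumps by $\Delta_m$ for $0\le m<\beta$. Put
\begin{equation}\label{info}
D(t)=\max_m|\Delta_m|t^m,\qquad M(t)=\sup_{|x-a|\leq t}f(x),\qquad
I(f)=\sup_{0<t\leq h}\frac{t\,D(t)^2}{M(t)+D(t)},
\end{equation}
where $h>0$ solves $D(h)=Lh^\beta$. Theorem \ref{formula} says that, for every $L_0>L$, the squared Hellinger distance from $f$ to the $\beta$-H\"older densities with constant $L_0$ is of order $I(f)$. The constants depend only on $\beta$ and $L_0/L$. Hence the defect is invisible when $nI(f)$ is small, and our test finds it when $nI(f)\geq C\log n$ (Theorem \ref{test}).

It follows that zeros help. Up to a logarithmic factor, the smallest jump of the $m$-th derivative which can be detected uniformly is $n^{-\kappa}$, with the following exponents (Theorem \ref{rates}):
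\begin{equation}\label{table}
\begin{array}{l|l}
\text{position of the defect} & \kappa\\ \hline
\text{arbitrary} & (\beta-m)/(2\beta+1)\\
\text{a zero of } f,\ \beta\leq2 & (\beta-m)/(\beta+1)\\
\text{a zero of } f,\ \beta>2,\ m=0 & 2/3\\
\text{a zero of } f,\ \beta>2,\ m\geq1 & (\beta-m)/(2\beta-1)\\
\text{an end of the support} & (\beta-m)/(\beta+1)
\end{array}
\end{equation}
From a sample of the enriched density no test achieves a better exponent than the first one (Theorem \ref{enrich}).

Let us compare this with earlier work. Minimax rates for locating jumps and kinks are known in regression and white noise, where the noise level does not degenerate \cite{Rai,GTZ}. Singularities at zeros of a density are classical in parametric families \cite{IH}. The closest nonparametric results concern regions of low density. Patschkowski and Rohde \cite{PR} found pointwise rates which improve with the value of the density, for $\beta\leq2$. In that range a nonnegative H\"older function is comparable to a constant on each interval of length $t$ on which it is much larger than $Lt^\beta$. For $\beta>2$ this is false, as $x^2$ shows, and one bandwidth may contain several nested clusters of zeros. Ray and Schmidt-Hieber \cite{RS} exclude this behaviour by a flatness condition. Allowing it is the main difficulty in both of our theorems.

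The Hellinger modulus as a benchmark is due to Donoho and Liu \cite{DL}. Its attainment at each individual function was studied by Cai and Low \cite{CL} under convexity, and by Compton and Valiant \cite{CV}, using counts in intervals, for location problems. Inference from all densities which fit the data goes back to Donoho \cite{Don}; for multiscale methods see \cite{DK,DW}. We also use two known devices for nonnegative functions: gluing by convex combinations, as in \cite{FIL}, and subtracting the minimum to extract a square, as in \cite{FP}. To our knowledge Theorems \ref{main} and \ref{formula} are new.

Our results are one-dimensional, and the tests require the smoothness class to be specified. Apart from the radius of $\CS$ the constants are not explicit, and we do not study computation.

\section{Piecewise-smooth densities}

Fix $\beta>0$ and let $\ell=\lceil\beta\rceil-1$. For a function $v$ of class $C^\ell$ on an interval put
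\[
[v]_\beta=\sup_{x\neq y}\frac{|v^{(\ell)}(x)-v^{(\ell)}(y)|}{|x-y|^{\beta-\ell}}.
\]

\begin{definition}\label{class}
A probability density $f$ on $\R$ belongs to $\PS(\beta,L,K)$ if $f=u+S_f$, where $u\in C^\ell(\R)$, $[u]_\beta\leq L$ and
\[
S_f(x)=\sum_{a\in Z}\sum_{m=0}^{\ell}\frac{\Delta_{a,m}}{m!}(x-a)^m\one_{\{x>a\}}
\]
for a set $Z$ of at most $K$ points. We call $S_f$ the singular part of $f$. A point $a$ with some $\Delta_{a,m}\ne0$ is a defect. We put $\HC(\beta,L)=\PS(\beta,L,0)$.
\end{definition}

The number $\Delta_{a,m}$ is the jump of $f^{(m)}$ at $a$, so $S_f$ is determined by $f$. If $S_f\neq0$, the lowest order of a nonzero jump is the index $id(f)$ of \cite{CDW}. The class $\HC(\beta,L)$ is nonempty for all $L>0$, since we may dilate a smooth density with compact support.

Unless stated otherwise, constants in $\lesssim$ and $\asymp$ depend only on $\beta$ and $K$. Let $W$ be an interval of length $t$ and let $W'\subset W$ be an interval of length at least $t/3$. Taylor's formula and the equivalence of norms on polynomials of degree at most $\ell$ give
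\begin{equation}\label{basic}
t^k\sup_W|v^{(k)}|\lesssim\frac1t\int_{W'}|v|+[v]_\beta t^\beta,\qquad 0\leq k\leq\ell .
\end{equation}

For nonnegative functions let $H^2(f,g)=\int(\sqrt f-\sqrt g)^2$. The function $(x,y)\mapsto(\sqrt x-\sqrt y)^2$ is convex and positively homogeneous, hence subadditive. Moreover
\begin{equation}\label{elem}
(\sqrt x-\sqrt y)^2\asymp\frac{(x-y)^2}{x+y},\qquad
|x-y|\leq2\sqrt x\,|\sqrt x-\sqrt y|+(\sqrt x-\sqrt y)^2 .
\end{equation}
We use Le Cam's bound in the following form (see \cite[Section 2.4]{Tsy}): for two densities $f,g$ and every test $\Psi$ based on $n$ independent observations,
\begin{equation}\label{lecam}
|\mathbf E_f\Psi-\mathbf E_g\Psi|\leq\sqrt n\,H(f,g).
\end{equation}

We need two lemmas on the behaviour of a nonnegative function near its zeros.

\begin{lemma}\label{harnack}
There is $C_1=C_1(\beta)$ with the following property. Let $w\in C^\ell([0,1])$ be nonnegative and $M=\sup w>C_1[w]_\beta$. Then there is a set $Y\subset[0,1]$, containing $0$ and $1$, with $\#Y\lesssim1$, such that for $x\notin Y$ and $\delta(x)=\operatorname{dist}(x,Y)$
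\[
w(x)\gtrsim M\delta(x)^\ell,\qquad w(y)\asymp w(x)\quad\text{for }|y-x|\leq\delta(x)/2 .
\]
\end{lemma}

\pf Let $p$ be the Taylor polynomial of $w$ at $0$ of degree $\ell$. Then $|w^{(k)}-p^{(k)}|\leq M/C_1$ for $k\leq\ell$. Hence $\max_k|p^{(k)}(x)|\asymp M$ at every $x\in[0,1]$, and each $p^{(k)}$ has Lipschitz constant $\lesssim M$. If $C_1$ is large, we can therefore split $[0,1]$ into boundedly many intervals, on each of which $|w^{(k)}|\asymp M$ for some $k\leq\ell$. Let $Y$ consist of their endpoints and of the zeros of $w,\dots,w^{(k-1)}$ in each of them. By Rolle's theorem $\#Y\lesssim1$.

Fix one of these intervals. We show by downward induction on $i\leq k$ that $|w^{(i)}(y)|\asymp|w^{(i)}(x)|$ for $|y-x|\leq\delta(x)/2$. This holds for $i=k$. Suppose it holds for $i+1$. Within distance $\delta(x)/2$ of $x$ the function $w^{(i)}$ is monotone and has no zero. Moving from $x$ in the direction in which $|w^{(i)}|$ decreases, we get
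\[
|w^{(i)}(x)|\gtrsim\delta(x)|w^{(i+1)}(x)|.
\]
So the logarithmic derivative of $w^{(i)}$ is $O(1/\delta)$, which gives the claim for $i$. Multiplying the displayed inequalities we obtain $w\gtrsim M\delta^k\geq M\delta^\ell$. \qed

\begin{lemma}\label{division}
Let $p$ be a polynomial vanishing at $y_0$ to order exactly $2k$, where $k\geq0$. Let $F_\nu\geq0$ converge to $p$ in $C^{2k}$ near $y_0$. Then there are real points $y_{\nu,1},\dots,y_{\nu,k}\to y_0$, a constant $c>0$ and a neighbourhood of $y_0$ on which, for large $\nu$,
\[
F_\nu(y)\geq c\prod_{s=1}^k(y-y_{\nu,s})^2 .
\]
\end{lemma}

\pf The case $k=0$ is clear. For $k\geq1$ take a small closed interval centred at $y_0$, containing no other zero of $p$, and let $y_{\nu,1}$ minimize $F_\nu$ on it. Then $y_{\nu,1}\to y_0$, so $F_\nu'(y_{\nu,1})=0$ for large $\nu$. The functions
\[
G_\nu(y)=\frac{F_\nu(y)-F_\nu(y_{\nu,1})}{(y-y_{\nu,1})^2}=\int_0^1(1-\theta)F_\nu''\big(y_{\nu,1}+\theta(y-y_{\nu,1})\big)\,d\theta
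\]
are nonnegative there and converge in $C^{2k-2}$ to $p(y)/(y-y_0)^2$. Since $F_\nu\geq(y-y_{\nu,1})^2G_\nu$, the claim follows by induction. \qed

\section{Confidence set}

Let $X_1,\dots,X_n$, $n\geq2$, be independent with density $f$, and let $P_n$ be the empirical measure. We identify a density with its measure. Put $j=\lceil\log_2n\rceil$. For $z\in\R$ and $t\neq0$ let $Q_i(z,t)$ be the left-open, right-closed interval with endpoints $z+2^{-i-1}t$ and $z+2^{-i}t$. We call $Q_0(z,t),\dots,Q_{j-1}(z,t)$ a \emph{chain}. For probability measures $P,P'$ put
\[
d_n(P,P')=\sup_{z,t}\ \sum_{i=0}^{j-1}\Big(\sqrt{P(Q_i(z,t))}-\sqrt{P'(Q_i(z,t))}\Big)^2 .
\]
For measurability the supremum is taken over rational $z,t$. For two densities it equals the supremum over real $z,t$. Note that $\sqrt{d_n}$ is a pseudometric dominated by $H$, and that every bounded interval is, up to its endpoints, the first member of a chain.

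\begin{definition}
For $0<\alpha<1$ let $\tau_n=70\log(n/\alpha)/n$, and let $\CS$ be the set of all densities $g$ with $d_n(P_n,g)<\tau_n$.
\end{definition}

The first lemma shows that a whole chain costs only one logarithm.

\begin{lemma}\label{cover}
For every density $f$ we have $f\in\CS$ with probability at least $1-\alpha$.
\end{lemma}

\pf Let $N$ be a Poisson variable with mean $\lambda$. Chernoff's bound and the inequality $k\log(k/\lambda)-k+\lambda\geq(\sqrt k-\sqrt\lambda)^2$ show that $(\sqrt N-\sqrt\lambda)^2\geq y$ has probability at most $2e^{-y}$. Hence $\mathbf E\exp\{(\sqrt N-\sqrt\lambda)^2/2\}\leq3$. A multinomial vector is a vector of independent Poisson variables conditioned on its sum being $n$, an event of probability at least $1/(3\sqrt n)$. Let $P$ be the law of $X_1$. For a fixed partition $\mathcal D$ of $\R$ into at most $j+2$ sets we conclude that
\begin{equation}\label{multi}
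\mathbf P(nH_{\mathcal D}^2\geq y)\leq3\sqrt n\,3^{j+2}e^{-y/2},\qquad
H_{\mathcal D}^2:=\sum_{B\in\mathcal D}\big(\sqrt{P_n(B)}-\sqrt{P(B)}\big)^2 .
\end{equation}

Cut $\R$ at quantiles $q_1<\dots<q_{n-1}$ into $n$ blocks of probability $1/n$. Given a chain, let $E$ be the union of the blocks containing its $j+1$ endpoints. Let $\mathcal D$ consist of $E$, the sets $Q_i\setminus E$ and the rest of $\R$. By subadditivity the sum over the chain is at most
\[
\sum_i\big(\sqrt{P_n(Q_i\setminus E)}-\sqrt{P(Q_i\setminus E)}\big)^2+P_n(E)+P(E)\leq2H_{\mathcal D}^2+\frac{3(j+1)}n .
\]
The partition $\mathcal D$ depends only on the position of $(z,t)$ relative to the lines $z+2^{-i}t=q_k$. There are at most $n(n-1)$ of these lines, and $s$ lines divide the plane into at most $2s^2+1$ faces of all dimensions. So at most $2n^4$ partitions occur. Since $2n^4\cdot3\sqrt n\,3^{j+2}\leq n^{14}$ and $3(j+1)\leq13\log n$, it remains to apply \eqref{multi} with $y=28\log(n/\alpha)$. \qed

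\medskip
The next lemma shows that chains control the Hellinger distance locally, whatever the zeros are.

\begin{lemma}\label{local}
Let $f,g\in\PS(\beta,L,K)$ have no defect in an open interval $W$ of length $t<\infty$. Put $\lambda=Lt^\beta$. Then
\[
\int_W(\sqrt f-\sqrt g)^2\lesssim d_n(f,g)+\frac1n+\frac{t\lambda^2}{\sup_Wf+\lambda}.
\]
\end{lemma}

\pf The inequality is invariant under affine changes of the observations, so let $W=(0,1)$. Put $w=f+g$, $v=f-g$ and $M=\sup_Ww$. It is enough to prove the bound with $M$ in place of $\sup_Wf$. Fix a large $C_2=C_2(\beta)$. If $M\leq C_2\lambda$, the integral is at most $M\lesssim\lambda^2/(M+\lambda)$. So let $M>C_2\lambda$. Then Lemma \ref{harnack} applies to $w$, and $M\lesssim\int w\leq2$ by \eqref{basic}.

Fix distinct $\theta_0,\dots,\theta_\ell\in[1/2,1]$. If $p\neq0$ is a polynomial of degree at most $\ell$, then so is $\theta\mapsto\theta^{-1}\int_{\theta/2}^\theta p$. Hence $\sum_k|\int_{\theta_k/2}^{\theta_k}p|$ is a norm on such polynomials.

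Let $(z,z+2T)$ be a component of $W\setminus Y$. For $0\leq i<j$ put
\[
s_i=2^{-i}T,\qquad U_i=[z+s_i/4,\,z+s_i],\qquad Q_{ik}=Q_i(z,\theta_kT)\subset U_i .
\]
By Taylor's formula and the above norm,
\[
\sup_{U_i}|v|\lesssim\frac1{s_i}\sum_{k=0}^\ell\Big|\int_{Q_{ik}}v\Big|+\lambda s_i^\beta .
\]
By Lemma \ref{harnack}, $\sup_{U_i}w\asymp\inf_{U_i}w\gtrsim Ms_i^\ell$. Therefore
\[
\int_{U_i}\frac{v^2}{w}\lesssim\sum_{k=0}^\ell\frac{\big(\int_{Q_{ik}}v\big)^2}{\int_{Q_{ik}}w}+\frac{\lambda^2}{M}s_i^{2\beta+1-\ell}.
\]
For fixed $k$ the intervals $Q_{ik}$ form a chain. By \eqref{elem}, the sum over $i$ is thus $\lesssim d_n(f,g)+\lambda^2/M$. The part of $(z,z+T]$ not covered by the $U_i$ has length at most $2^{-j}$ and contributes at most $2^{-j}M\lesssim1/n$. The other half of the component is treated symmetrically, and the number of components is bounded. \qed

\medskip
Now we can prove the first main theorem. The density $g$ in it need not be close to $f$ in the Hellinger distance; only its defects are transferred to a close density.

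\begin{thm}\label{main}
For all $\beta>0$ and $K\geq0$ there are constants $A\geq1$ and $C$ such that the following holds for all $L>0$, $n\geq2$, $0<\alpha<1$ and $f\in\PS(\beta,L,K)$. On the event $\{f\in\CS\}$, which has probability at least $1-\alpha$, for every $g\in\CS\cap\PS(\beta,L,K)$ and every $x_0\in\R$ there is $\tilde g\in\PS(\beta,AL,K)$ such that
\[
S_{\tilde g}=S_g,\qquad \tilde g=g\ \text{ near }x_0,\qquad H^2(f,\tilde g)\leq C\tau_n .
\]
\end{thm}

\pf Put $\tau=\tau_n$. On the given event $d_n(f,g)+1/n\leq5\tau$. The point $x_0$ and the defects of $f$ and $g$ cut $\R$ into at most $2K+2$ open intervals, which we call pieces.

\emph{Step 1. Windows.} Let $a$ be a finite endpoint of a piece $W$. For $0<t\leq|W|/2$ let $W_t\subset W$ be the interval of length $t$ adjacent to $a$, and put
\[
q(t)=\frac{t(Lt^\beta)^2}{\sup_{W_t}f+Lt^\beta}.
\]
The function $q$ is continuous and $q(0+)=0$. If $W$ is unbounded, then $q(t)\to\infty$, because $\sup_{W_t}f\lesssim1/t+Lt^\beta$ by \eqref{basic}.

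Call $W$ \emph{short} if $q<\tau$ on $(0,|W|/2]$ for one of its endpoints. At each finite endpoint of every other piece choose $t$ with $q(t)=\tau$, and call $W_t$ a \emph{window}. By Lemma \ref{local},
\begin{equation}\label{win}
\int_U(\sqrt f-\sqrt g)^2\lesssim\tau\quad\text{if $U$ is a window or a short piece.}
\end{equation}
For a window of length $t$ write $\lambda=Lt^\beta$ and $M=\sup_{W_t}f$, so that $\tau=t\lambda^2/(M+\lambda)$. By \eqref{basic}, \eqref{elem}, \eqref{win} and the Schwarz inequality,
\begin{equation}\label{supwin}
\sup_{W_t}|f-g|\lesssim\sqrt{\tau M/t}+\tau/t+\lambda\lesssim\lambda .
\end{equation}

\emph{Step 2. Gluing.} Choose a smooth function $\zeta:\R\to[0,1]$ as follows. It vanishes on the short pieces and on the third of each window adjacent to its endpoint $a$. It is monotone on the middle third, with $|\zeta^{(k)}|\lesssim t^{-k}$ for $k\leq\ell+1$. On the rest of the pieces it equals $1$. Put $F=\int\zeta f$ and $G=\int\zeta g$. Each set $\{\zeta>y\}$ is a union of at most $2K+2$ intervals, so subadditivity and convexity give
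\begin{equation}\label{FG}
(\sqrt F-\sqrt G)^2\leq(2K+2)\,d_n(f,g)\lesssim\tau .
\end{equation}
If $F\leq\tau$, then $G\lesssim\tau$. In this case $H^2(f,g)\lesssim\tau$ by \eqref{win}, and we take $\tilde g=g$. If $F>\tau$, put
\[
c=G/F,\qquad\tilde g=(1-\zeta)g+\zeta cf .
\]
This is a probability density, equal to $g$ near $x_0$ and near all defects of $f$ and $g$. By convexity, \eqref{win} and \eqref{FG},
\[
H^2(f,\tilde g)\leq\int(1-\zeta)(\sqrt f-\sqrt g)^2+(\sqrt F-\sqrt G)^2\lesssim\tau .
\]

\emph{Step 3. Smoothness.} By \eqref{FG} we have $|c-1|\lesssim\sqrt{\tau/F}\leq1$. We claim that $|c-1|M\lesssim\lambda$ for every window. This is clear if $M\leq C_3\lambda$, where $C_3=C_3(\beta)$ is large. Otherwise \eqref{basic}, applied with the last third of the window as $W'$, gives $F\gtrsim tM$. Then $|c-1|M\lesssim\sqrt{\tau M/t}\leq\lambda$, as claimed.

Let $v=cf-g$. On each piece $[v]_\beta\lesssim L$. On each window $|v|\lesssim\lambda$ by the claim and \eqref{supwin}, and so $|v^{(k)}|\lesssim Lt^{\beta-k}$ for $k\le\ell$ by \eqref{basic}. The Leibniz rule gives $[\zeta v]_\beta\lesssim L$ on each window. Elsewhere $\zeta v$ equals $v$ or $0$. Since $\zeta v\in C^\ell(\R)$ and the number of intervals is bounded, $[\zeta v]_\beta\lesssim L$ on $\R$. Hence $\tilde g=g+\zeta v$ belongs to $\PS(\beta,AL,K)$ and $S_{\tilde g}=S_g$. \qed

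\section{Information carried by a defect}

In this section $f\in\PS(\beta,L,1)$ has exactly one defect, which we place at $a=0$. Thus
\[
f=u+J\one_+,\qquad J(x)=\sum_{m=0}^\ell\Delta_m\frac{x^m}{m!},\qquad\one_+=\one_{(0,\infty)}.
\]
We use the notation \eqref{info}. Note that $|J(z)|\leq3D(|z|)$ for complex $z$, and that $D(t)/t^\ell$ is nonincreasing. In particular $h$ is unique, and $D(t)\geq Lt^\beta$ exactly when $t\leq h$.

\begin{lemma}\label{lower}
If $L_0\geq L$ and $g\in\HC(\beta,L_0)$, then $H^2(f,g)\geq c\,I(f)$, where $c>0$ depends only on $\beta$ and $L_0/L$.
\end{lemma}

\pf Applying \eqref{basic} to $f-g$ on $(-t,0)$ and on $(0,t)$ we get
\[
D(t)\lesssim\frac1t\int_{-t}^t|f-g|+L_0t^\beta .
\]
For $t\leq h$ we have $D(t)\geq Lt^\beta(h/t)^{\beta-\ell}$. So the last term can be absorbed when $t\leq\theta h$, where $\theta\in(0,1)$ depends on $\beta$ and $L_0/L$. For such $t$, \eqref{elem} gives $tD(t)\lesssim\sqrt{tM(t)}\,H(f,g)+H^2(f,g)$, and hence
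\[
H^2(f,g)\gtrsim\frac{tD(t)^2}{M(t)+D(t)} .
\]
For $\theta h<t\leq h$ we use this at $\theta t$, together with $D(\theta t)\geq\theta^\ell D(t)$ and the monotonicity of $M$ and $D$. \qed

\medskip
For the opposite inequality we have to remove the defect cheaply. Subtracting $J\one_+$ is not enough, since this may make the function negative and is expensive near the zeros of $f$. We shall interpolate $J\one_+$ at these zeros, taken with half of their multiplicity, and then restore the sign scale by scale.

\begin{lemma}\label{repair}
Let $f_\nu\in\PS(\beta,L_\nu,1)$ have one defect each, and let $\iota_\nu/I(f_\nu)\to\infty$. Then along a subsequence there are nonnegative functions $g_\nu\in C^\ell(\R)$ with
\[
[g_\nu]_\beta\leq(1+o(1))L_\nu,\qquad H^2(f_\nu,g_\nu)=O(\iota_\nu).
\]
\end{lemma}

\pf We omit the index $\nu$, assume that it is large, and pass to subsequences freely. In this proof constants may depend on the sequence, but not on $\nu$. We write $s\ll t$ if $s/t\to0$.

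\emph{Step 1. Reduction.} Let $p(x)=\sum p_kx^k$ be the Taylor polynomial of $u$ at $0$ of degree $\ell$, and put
\[
N(t)=\max_k|p_k|t^k,\qquad\mu(t)=\max\{N(t),D(t),Lt^\beta\}.
\]
Then $\mu$ is nondecreasing and $\mu(t)/t^\beta$ is nonincreasing. Since $|u-p|\leq L|x|^\beta$ and $N(t)\asymp\sup_{[-t,0]}|p|$, we have $\mu\asymp M+D$ on $(0,h]$. The function $t(Lt^\beta)^2/\mu(t)$ increases from $0$ to $\infty$. Define $T$ by
\[
T(LT^\beta)^2/\mu(T)=\iota .
\]
At $t=h$ this function is $\lesssim I(f)\ll\iota$. Hence $T\gg h$ and $D(T)=o(LT^\beta)$. Treating $t\leq h$ and $h<t\leq T$ separately, we obtain
\begin{equation}\label{eps}
\max\{D(t),Lt^\beta\}\leq\varepsilon(t)\mu(t)\quad(0<t\leq T),\qquad\varepsilon(t):=\sqrt{\frac{\iota}{t\mu(t)}} .
\end{equation}
Note that $\varepsilon(T)\mu(T)=LT^\beta$. Define $t_0\leq T$ by $t_0\mu(t_0)=\iota$. Then $\varepsilon(t)\leq\sqrt{t_0/t}$ for $t\geq t_0$.

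It is enough to find a polynomial $R$ of degree at most $\ell$ such that $\varphi=R-J\one_+$ satisfies
\begin{equation}\label{goal}
f+\varphi\geq0\ \text{ on }[-T,T],\qquad
\int_{-T}^T\min\Big\{|\varphi|,\frac{\varphi^2}f\Big\}\lesssim\iota,\qquad
\sup_{[-T,-T/2]}|R|=o(LT^\beta),
\end{equation}
where the minimum means $|\varphi|$ if $f=0$. Indeed, let $\chi(x)=\chi_0(x/T)$, where $\chi_0:\R\to[0,1]$ is a fixed smooth function, supported in $[-1,1]$ and equal to $1$ near $0$. Put
\[
g=f+\chi\varphi=u+\chi R+(1-\chi)J\one_+ .
\]
By \eqref{goal} we have $g\geq0$ and $H^2(f,g)\lesssim\iota$. The last two summands are smooth, and their seminorms are $\lesssim T^{-\beta}(\sup_{[-T,-T/2]}|R|+D(T))=o(L)$.

If $T/t_0$ is bounded, the constant $R=3D(T)$ satisfies \eqref{goal}, because $TD(T)\leq T\mu(T)\lesssim\iota$. From now on let $T\gg t_0$. By \eqref{eps}, $\mu=N$ on $[t_0,T]$; in particular $p\ne0$.

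\emph{Step 2. A square below $f$.} We may assume that the degree of $p$ is fixed and that all ratios of $t_0$, $T$ and the nonzero moduli of the complex roots of $p$ converge in $[0,\infty]$. So there are scales
\[
t_0\ll t_1\ll\dots\ll t_r=T,\qquad r\geq1,
\]
such that each root has modulus $O(t_0)$, or $\asymp t_i$ for some $1\leq i\leq r$, or $\gg T$. We choose them so that each scale $t_i$ with $1\leq i<r$ carries a root.

For $i\geq1$ we may assume that $p(t_iy)/\mu(t_i)$ converges to a polynomial $q_i\neq0$. Since $\varepsilon(t_i)\to0$, the functions $f(t_iy)/\mu(t_i)$ also converge to $q_i$, in $C^\ell$ on compact subsets of $\R\setminus\{0\}$. Thus $q_i\geq0$, so its degree and the multiplicities of its real zeros are even. Its degree counts the roots of $p$ of modulus $O(t_i)$, and its order at $0$ counts those of modulus $o(t_i)$. Hence the number of roots of modulus $O(t_0)$ is even, say $2k_0$, and so is the number of roots of modulus $\asymp t_i$, say $2k_i$.

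If $p=\gamma\prod(x-z_s)$, then $N(t)\asymp|\gamma|\prod\max\{t,|z_s|\}$ with constants depending only on $\ell$. Consequently
\begin{equation}\label{mu}
\mu(t)\asymp\mu(t_0)(t/t_0)^{2k_0}\prod_{i=1}^r\max\{1,t/t_i\}^{2k_i},\qquad t_0\leq t\leq T .
\end{equation}
Fix a large constant $\Lambda$ such that the roots of modulus $O(t_0)$ have modulus at most $\Lambda t_0/2$, and those of scale $t_i$ have modulus in $[3t_i/\Lambda,\Lambda t_i/3]$. For $1\le i\le r$ call the set $\Lambda t_{i-1}\leq|x|\leq t_i/\Lambda$ a \emph{gap}. On the gaps $|p(x)|\geq c(\ell)\mu(|x|)$, while $|f(x)-p(x)|\leq4\Lambda^{-1/2}\mu(|x|)$ by \eqref{eps}. So for $\Lambda$ large
\begin{equation}\label{gap}
f(x)\asymp\mu(|x|)\quad\text{on the gaps.}
\end{equation}

Apply Lemma \ref{division} at each nonzero real zero of $q_i$. The multiplicities of these zeros add up to at most $2k_i$. Adding copies of the point $t_i$ if necessary, we obtain real points $x_{i,1},\dots,x_{i,k_i}$, with moduli in $[2t_i/\Lambda,\Lambda t_i/2]$, such that
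\[
f(x)\gtrsim\mu(t_i)B_i(x)^2\quad\text{for }t_i/\Lambda\leq|x|\leq\Lambda t_i,\qquad B_i(x):=\prod_{s=1}^{k_i}\Big(1-\frac x{x_{i,s}}\Big).
\]
Define a polynomial of degree at most $\ell/2$ by
\[
V(x)=\sqrt{\mu(t_0)}\,(x/t_0)^{k_0}B_1(x)\cdots B_r(x).
\]
By \eqref{mu}, \eqref{gap} and the choice of the $B_i$,
\begin{equation}\label{V}
V(x)^2\lesssim\mu(\max\{|x|,t_0\})\quad(|x|\leq T),\qquad V(x)^2\lesssim f(x)\quad(\Lambda t_0\leq|x|\leq T).
\end{equation}

\emph{Step 3. Interpolation.} Put
\[
b(x)=\sum_{i=0}^r\frac{\sqrt{\iota t_i}}{t_i+|x|}+\frac{D(|x|)}{\sqrt{\mu(|x|)}}\one_{\rm gaps}(x).
\]
By \eqref{eps}, $b(x)^2\lesssim\iota/|x|$. We also have $\int b^2\lesssim\iota$. This is clear for the first sum. On a gap, by \eqref{mu}, each function $\Delta_m^2t^{2m}/\mu(t)$ is comparable to a multiple of an \emph{even} power of $t$. As the exponent is not $-1$, its integral is bounded by a constant times the values of $tD(t)^2/\mu(t)\leq\iota$ at the two ends of the gap.

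Call a function $\varphi$ \emph{admissible} if
\[
|\varphi|\lesssim\iota/t_0\quad\text{for }|x|\leq\Lambda t_0,\qquad|\varphi|\lesssim b\sqrt f+b^2\quad\text{for }\Lambda t_0\leq|x|\leq T .
\]
Sums of admissible functions are admissible. In the second range $\min\{|\varphi|,\varphi^2/f\}\lesssim b^2$, so an admissible function satisfies the second condition in \eqref{goal}. Completing the square we also get
\begin{equation}\label{neg}
f+\varphi\geq-C\iota/\max\{|x|,t_0\}\quad\text{on }[-T,T].
\end{equation}

For $1\leq i\leq r$ let $\rho_i$ be the sum of the principal parts of $J/V$ at the positive zeros of $B_i$, and put $R_0=V\sum_i\rho_i$. This is a real polynomial of degree at most $\ell$. Consider the two circles whose diameters are $[3t_i/(2\Lambda),2\Lambda t_i/3]$ and $[t_i/(2\Lambda),2\Lambda t_i]$. Each of them encloses the positive zeros of $B_i$ and no other zero of $V$, and lies at distance $\gtrsim t_i$ from $0$ and from all zeros of $V$. By \eqref{mu}, on both circles
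\[
|J/V|\lesssim e_i:=D(t_i)/\sqrt{\mu(t_i)}\leq\sqrt{\iota/t_i}.
\]
Cauchy's formula, on the smaller and on the larger circle respectively, gives for real $x$
\begin{equation}\label{cauchy}
|\rho_i(x)|\lesssim\frac{e_it_i}{t_i+|x|}\quad\text{off }[t_i/\Lambda,\Lambda t_i],\qquad
\Big|\rho_i-\frac JV\Big|\lesssim e_i\quad\text{on }[t_i/\Lambda,\Lambda t_i].
\end{equation}

Let $\varphi_0=R_0-J\one_+$. By \eqref{cauchy}, $|\varphi_0|\lesssim b|V|$ for $x<0$ and on the intervals $[t_i/\Lambda,\Lambda t_i]$. On the positive part of the gaps there is the additional term $|J|$, which is $\lesssim b\sqrt f$ by \eqref{gap}. For $|x|\leq\Lambda t_0$ both $R_0$ and $J$ are $O(\mu(t_0))=O(\iota/t_0)$. In view of \eqref{V}, $\varphi_0$ is admissible.

\emph{Step 4. Restoring the sign.} Put $U_i=[-t_{i+1}/\Lambda,t_{i+1}/\Lambda]$ for $0\leq i<r$, $U_r=[-T,T]$ and $U_{-1}=\emptyset$. Define
\[
\psi_i=\frac\iota{t_i}B_{i+1}\cdots B_r\quad(0\leq i<r),\qquad\psi_r=\frac\iota T .
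\]
On $U_i$ all linear factors of $\psi_i$ lie in $[1/2,3/2]$, so $\psi_i\asymp\iota/t_i$ there. For $|x|\leq\Lambda t_i$ we thus have $|\psi_i|\lesssim\iota/t_i\lesssim\min\{b^2,\iota/t_0\}$. In particular $\psi_r$ is admissible. For $i<r$ and $|x|\geq\Lambda t_i$,
\[
|V(x)|\asymp\sqrt{\mu(t_i)}\,(|x|/t_i)^{k_0+\dots+k_i}|B_{i+1}(x)\cdots B_r(x)| .
\]
If $k_0+\dots+k_i\geq1$, this and $\iota/t_i\leq\mu(t_i)$ give
\begin{equation}\label{psi}
|\psi_i(x)|\lesssim\frac{\sqrt{\iota t_i}}{|x|}|V(x)|,\qquad|x|\geq\Lambda t_i ,
\end{equation}
so $\psi_i$ is admissible by \eqref{V}.

The only remaining case is $i=0$, $k_0=0$, and then $\psi_0$ is not needed. Indeed, in that case $p$ has no root of modulus less than $3t_1/\Lambda$, so $|p|\asymp\mu(t_1)$ on $U_0$. By \eqref{eps}, \eqref{V} and \eqref{cauchy}, the functions $f-p$, $J$ and $R_0$ are $O(\varepsilon(t_1)\mu(t_1))=o(\mu(t_1))$ there. Hence $f+\varphi_0\geq0$ on $U_0$.

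We now proceed by induction on $i=0,\dots,r$. Suppose that $\varphi_i$ is admissible and $f+\varphi_i\geq0$ on $U_{i-1}$. By \eqref{neg}, $f+\varphi_i\geq-C\iota/t_i$ on $U_i$. So for a large constant $C_i$ the function $\varphi_{i+1}=\varphi_i+C_i\psi_i$ is admissible and $f+\varphi_{i+1}\geq0$ on $U_i$. If $k_0=0$ we take $C_0=0$. Therefore $R=R_0+\sum_iC_i\psi_i$ satisfies the first two conditions in \eqref{goal}.

Finally let $x\in[-T,-T/2]$, and recall that $\sqrt{\iota\mu(T)/T}=LT^\beta$. By \eqref{V}, \eqref{cauchy} and \eqref{psi}, the terms $V\rho_i$ and $C_i\psi_i$ with $i<r$ are $O(LT^\beta\sqrt{t_i/T})$. Moreover $|V\rho_r|\lesssim D(T)$ and $\psi_r=\varepsilon(T)LT^\beta$. All these terms are $o(LT^\beta)$, which is the third condition. \qed

\begin{thm}\label{formula}
Let $\beta>0$ and $L_0>L>0$. There are $c,C>0$, depending only on $\beta$ and $L_0/L$, such that for every $f\in\PS(\beta,L,1)$ with one defect
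\[
c\,I(f)\leq\inf_{g\in\HC(\beta,L_0)}H^2(f,g)\leq C\,I(f).
\]
\end{thm}

\pf The left inequality is Lemma \ref{lower}. Next, there is $C'=C'(\beta,L_0/L)$ such that for every $f$ some function $g\geq0$ satisfies $[g]_\beta\leq(L+L_0)/2$ and $H^2(f,g)\leq C'I(f)$. Otherwise the constant $C'=\nu$ would fail for some $f_\nu$, contradicting Lemma \ref{repair} with $\iota_\nu=\sqrt\nu\,I(f_\nu)$.

By the triangle inequality $|(\int g)^{1/2}-1|\leq H(f,g)$. So if $I(f)$ is below a suitable constant, then $g/\int g$ belongs to $\HC(\beta,L_0)$ and lies within distance $2H(f,g)$ of $f$. For larger $I(f)$ the right inequality follows from $H^2\leq2$. \qed

\section{Smoothness test}

Let $\mathcal A$ be any set of singular parts, and put
\[
\PS_{\mathcal A}(L)=\{g\in\PS(\beta,L,K):S_g\in\mathcal A\}.
\]
For example, $\mathcal A$ may prescribe the index and bounds on the jumps, as the null hypothesis of \cite{CDW} does.

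\medskip
\noindent\textbf{Smoothness test:} we reject the hypothesis $f\in\PS_{\mathcal A}(L)$ when $\CS\cap\PS_{\mathcal A}(L)=\emptyset$. Otherwise we take any element $\hat f$ of this intersection as an estimator.

\medskip
The set $\CS$ is open in the separable metric $H$. So it suffices to search a countable dense subset of $\PS_{\mathcal A}(L)$, and both procedures can be taken measurable. By a \emph{local feature} we mean a map $\vartheta$ into a metric space such that $\vartheta(g)$ depends only on $S_g$ and on the germ of $g$ at a given point. Examples are the index, the locations and sizes of the defects, and the value of the density at a point.

\begin{corollary}\label{general}
Let $A,C$ be the constants of Theorem \ref{main} and let $f\in\PS(\beta,L,K)$.

{\rm(i)} The test has level $\alpha$. Put $\varrho=\inf\{H^2(f,g):g\in\PS_{\mathcal A}(AL)\}$. If $\varrho>C\tau_n$, its power at $f$ is at least $1-\alpha$. Every test of level $\alpha$ on $\PS_{\mathcal A}(AL)$ has power at most $\alpha+\sqrt{n\varrho}$ at $f$.

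{\rm(ii)} Let $S_f\in\mathcal A$. With probability at least $1-\alpha$, simultaneously for all local features,
\[
\operatorname{dist}(\vartheta(\hat f),\vartheta(f))\leq\sup\big\{\operatorname{dist}(\vartheta(g),\vartheta(f)):g\in\PS_{\mathcal A}(AL),\ H^2(f,g)\leq C\tau_n\big\}.
\]
Conversely, if $g\in\PS_{\mathcal A}(AL)$ and $H^2(f,g)\leq1/(4n)$, then every estimator of $\vartheta$ errs by at least $\frac12\operatorname{dist}(\vartheta(g),\vartheta(f))$ with probability at least $1/4$, under $f$ or under $g$.
\end{corollary}

\pf The level is given by Lemma \ref{cover}. If $f\in\CS$ and $g\in\CS\cap\PS_{\mathcal A}(L)$, then Theorem \ref{main} yields $\tilde g\in\PS_{\mathcal A}(AL)$ with $\vartheta(\tilde g)=\vartheta(g)$ and $H^2(f,\tilde g)\leq C\tau_n$. This proves both guarantees. The converse statements follow from \eqref{lecam}; in (ii) we apply it to the event that the estimator is at distance less than $\frac12\operatorname{dist}(\vartheta(g),\vartheta(f))$ from $\vartheta(f)$. \qed

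\medskip
When one defect is tested against none, the factor $A$ disappears and the condition becomes explicit.

\begin{thm}\label{test}
Let $L_0>L>0$. Consider the null hypothesis $\HC(\beta,L_0)$ and alternatives $f\in\PS(\beta,L,1)$ with one defect. There are $C=C(\beta,L_0/L)$ and $c=c(\beta,L)>0$ such that:

{\rm(i)} the smoothness test has power at least $1-\alpha$ whenever $nI(f)\geq C\log(n/\alpha)$;

{\rm(ii)} every test of level $\alpha$ has power at most $\alpha+C\sqrt{nI(f)}$ at $f$;

{\rm(iii)} for every sequence of tests of level $\alpha$, the infimum of the power over all $f$ with $nI(f)\geq c\log n$ is at most $\alpha+o(1)$.
\end{thm}

\pf Part (i) follows from Corollary \ref{general}, with $\mathcal A=\{0\}$ and $L_0$ in place of $L$, and from Lemma \ref{lower} with $AL_0$ in place of $L_0$. Part (ii) follows from Theorem \ref{formula} and \eqref{lecam}.

For (iii) we use the standard mixture of disjoint bumps; constants may depend on $\beta$ and $L$. Take $g_0\in\HC(\beta,L/2)$ equal to a positive constant on $[0,1]$. Take a function $v$ supported in $(0,1)$, with integral zero, which is smooth apart from one jump. For a small constant $c_1$ and small $s>0$ put
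\[
f_k(x)=g_0(x)+c_1s^\beta v(x/s-k),\qquad0\leq k<\lfloor1/s\rfloor .
\]
These densities belong to $\PS(\beta,L,1)$, and $I(f_k)\asymp s^{2\beta+1}$. The integral $\int f_kf_l/g_0$ equals $1$ for $k\neq l$ and $1+O(s^{2\beta+1})$ for $k=l$. So the $\chi^2$ divergence of the uniform mixture of the $f_k^{\otimes n}$ from $g_0^{\otimes n}$ is at most $2s\exp(C'ns^{2\beta+1})$. It tends to zero if $ns^{2\beta+1}=c_2\log n$ with $c_2$ small. Then the average power is at most $\alpha+o(1)$. \qed

\medskip
In particular, the logarithm in Theorem \ref{main} cannot be removed by choosing another confidence set.

\section{Zeros and the enrichment procedure}

Fix $\beta$, $L<L_0$ and $m\in\{0,\dots,\ell\}$. In this section constants may depend on these parameters. Let $\mathcal F(\Delta)$ be the set of $f\in\PS(\beta,L,1)$ whose defect $a$ satisfies $|\Delta_m|\geq\Delta$, under one of three conditions:
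\begin{itemize}
\item[(a)] no further restriction;
\item[(b)] the defect is at a zero, that is, $f(a-)f(a+)=0$;
\item[(c)] the defect is at an end of the support, that is, $f=0$ on $(-\infty,a)$ or on $(a,\infty)$.
\end{itemize}

\begin{thm}\label{rates}
In each case $\inf_{f\in\mathcal F(\Delta)}I(f)\asymp\Delta^{1/\kappa}$ as $\Delta\to0$, where $\kappa$ is given in \eqref{table}. Hence, for fixed $\alpha$ and large $n$, the smoothness test of $\HC(\beta,L_0)$ has power at least $1-\alpha$ on $\mathcal F(\Delta)$ if $\Delta\geq C(\log(n/\alpha)/n)^\kappa$. If $\Delta=o(n^{-\kappa})$, every test of level $\alpha$ has minimal power at most $\alpha+o(1)$ on $\mathcal F(\Delta)$.
\end{thm}

\pf Let $a=0$. Put $\gamma=0$, $\min\{\beta,2\}$, $\beta$ in the cases (a), (b), (c) respectively. We first show that
\begin{equation}\label{M}
M(t)\lesssim t^\gamma+D(t),\qquad0<t\leq1 .
\end{equation}
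By \eqref{basic} on $(-1,0)$, the numbers $u^{(k)}(0)=f^{(k)}(0-)$, $k\le\ell$, are bounded. This gives \eqref{M} in case (a). In case (c) we may assume by symmetry that $u=0$ on $(-\infty,0)$, and then $|u(x)|\leq L|x|^\beta$. In case (b) we may assume $u(0)=0$. If $\beta\leq1$, then \eqref{M} follows at once. If $\beta>1$, then $|u(x)-u'(0)x|\lesssim|x|^\gamma$ for $|x|\leq1$. The inequalities $f(\pm t)\geq0$ give $|u'(0)|t\lesssim t^\gamma+D(t)$, and \eqref{M} follows again.

Let $h_0=(\Delta/L)^{1/(\beta-m)}$, so that $h_0\leq h$. By \eqref{M} and $D(t)\geq\Delta t^m$, for small $\Delta$
\[
I(f)\gtrsim I_0:=\sup_{0<t\leq h_0}\frac{t(\Delta t^m)^2}{t^\gamma+\Delta t^m}.
\]
If $\gamma=2<\beta$ and $m=0$, the supremum is attained at $t=\sqrt\Delta$, and $I_0\asymp\Delta^{3/2}$. In all other cases it is attained up to a constant at $t=h_0$, and $I_0\asymp h_0^{2\beta+1-\gamma}$. Thus $I_0\asymp\Delta^{1/\kappa}$.

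For the opposite bound take a smooth density $g_0\in\HC(\beta,L/2)$ with the following shape. If $\gamma=0$, it is a positive constant near $0$. If $\gamma=2<\beta$, it is a positive multiple of $x^2$ near $0$. If $\gamma=\beta$, it vanishes on $(-\infty,0]$. With $\chi_0$ as in the proof of Lemma \ref{repair} put
\begin{equation}\label{extremal}
v(x)=2\Delta\,\chi_0\Big(\frac x{C_4h_0}\Big)\frac{x^m}{m!}\one_+(x),\qquad f=\frac{g_0+v}{1+\int v}.
\end{equation}
For a large constant $C_4$ and small $\Delta$ we have $f\in\mathcal F(\Delta)$. Moreover $D(t)\asymp\Delta t^m$, $h\asymp h_0$, and $M(t)+D(t)\gtrsim t^\gamma+\Delta t^m$ for $t\leq h$. So $I(f)\lesssim I_0$. The statements on power follow from Theorem \ref{test}. \qed

\medskip
The enrichment procedure of \cite{CDW} replaces $f$ by $f_\pi=(1-\pi)f+\pi\xi$, where $\xi$ is a known density, and treats the pooled data as a sample from $f_\pi$.

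\begin{thm}\label{enrich}
Fix $0<\pi<1$ and a density $\xi$ which is bounded away from zero near the origin. Consider tests based on $n$ independent observations from $f_\pi$ which have level $\alpha$ for $f\in\HC(\beta,L_0)$. If $\Delta=o(n^{-(\beta-m)/(2\beta+1)})$, then in each of the cases {\rm(a)}, {\rm(b)}, {\rm(c)} their minimal power over $f\in\mathcal F(\Delta)$ is at most $\alpha+o(1)$.
\end{thm}

\pf Take $f$, $g_0$ and $v$ from \eqref{extremal}. Then $|f-g_0|\leq v+g_0\int v$. By \eqref{elem}, with constants depending also on $\pi$ and $\xi$,
\[
H^2\big(f_\pi,(g_0)_\pi\big)\lesssim\int v^2+\Big(\int v\Big)^2\lesssim\Delta^2h_0^{2m+1}\asymp\Delta^{(2\beta+1)/(\beta-m)}=o(1/n).
\]
It remains to use \eqref{lecam}. \qed

\begin{remark}
Take $\beta=2$ and a kink of small size $\Delta$ at an end of the support, which is the type of defect in \cite[Example 5.1]{CDW}. Our test detects all such kinks from $O(\Delta^{-3}\log(1/\Delta))$ observations. From the enriched density every test needs at least of order $\Delta^{-5}$ observations.
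\end{remark}

\end{document}
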